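# When Are Limits of Discounted Optima Optimal? Dispensing with Value Boundedness in Strictly Convex Productive Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta (1991) obtained long-run average optima from discounted optima by assuming that relative values are bounded above uniformly and below pointwise. We remove this assumption for multisector stochastic economies with a convex productive technology, free disposal and a bounded, strictly concave utility of consumption. From every strictly positive stock, normalized discounted values converge to the long-run average value, a stationary policy attains it, and every limit in distribution of discounted optimal paths is optimal. This holds even when every policy accumulates an infinite shortfall. Strict concavity is necessary if the result is to hold for all such technologies.

For general weakly continuous problems with compact action sets and bounded rewards, we give a growth condition, weaker than Dutta's, under which values converge and limiting paths are optimal. It is necessary when rewards are continuous. We also show that Dutta's assertion about pointwise limits of policies is false as stated, and prove it when transitions are setwise continuous in the action.

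*JEL* Classification Numbers: C61, O41.

## 1. Introduction

This paper asks when the choices of an increasingly patient planner approach choices that are optimal without discounting. They need not (Flynn [6]). A planner may accept an ever longer sacrifice for a later gain, so that in the limit only the sacrifice remains.

Let $V(s,\delta)$ be the discounted value. Dutta [2] calls a problem *value bounded* if, for some state $z$,
$$-\infty<M(s)\le V(s,\delta)-V(z,\delta)\le M<\infty\quad\text{for all }s,\delta .$$
His main result [2, Theorem 3] concerns weakly continuous problems with compact actions and bounded upper semicontinuous rewards. It asserts that under value boundedness:

1. $(1-\delta)V(s,\delta)$ tends to a constant, which is both the lower and the upper long-run average value.
2. A stationary policy attains that value.
3. Every pointwise limit of discounted optimal policies attains it.

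The uniform upper bound works by capping the sacrifice that a planner will make. When stocks can grow indefinitely there may be no such cap, and reaching the long-run value may require an infinite total sacrifice. Our main purpose is to treat that case.

**Strictly convex economies.** Our main result, Theorem 3, says:

*In a productive, strictly convex economy with free disposal and bounded rewards, no bound on relative values need be assumed. From every strictly positive stock, assertions 1 and 2 hold and every limit in distribution of discounted optimal paths is optimal. Assertion 3 holds from those stocks once the limit policy is suitably defined at states where some good is absent.*

The reason is that a strictly concave objective penalizes lasting departures from any nearly optimal program. An endless sacrifice would be such a departure. Corollary 1 shows that a single linear piece in the utility function destroys the result for some technology.

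**General problems.** Without convexity, Theorem 2 says:

*In a weakly continuous problem with compact action sets and bounded upper semicontinuous rewards, suppose that the expected rise in value over $N$ periods of optimal play is at most $o(N)$ in the patient limit. Then normalized values converge to the lower long-run average value, and limiting paths are optimal. With continuous rewards the converse holds.*

It matters that these are limits of paths. Example 1 satisfies all of Dutta's hypotheses and violates assertion 3. Theorem 2 restores that assertion under setwise continuity in the action.

The closest general results are those of Schäl [16], Feinberg, Kasyanov and Zadoianchuk [4], and Feinberg, Kasyanov and Paliichuk [3]. They allow unbounded costs and more general spaces, and [4] needs only $\liminf_{\delta\uparrow1}[\sup_xV(x,\delta)-V(s,\delta)]<\infty$. Jaśkiewicz and Nowak [8] and Yu [19] allow weighted bounds under drift conditions. Nishimura and Stachurski [12] verify Dutta's bound by coupling. All these approaches produce a policy whose expected cumulative shortfall from the long-run value is bounded. Proposition 2 gives an economy covered here in which no such policy exists.

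Other treatments, such as [18], admit unbounded relative values but assume a transversality condition. Theorem 2 is an elementary, state-by-state version of that idea. The substance of Theorem 3 is that it derives transversality from preferences and technology.

The undiscounted multisector theory of Gale [7] and Jeanjean [9] is built around an optimal stationary program, which our economies need not have. Unbounded accumulation without discounting appears in the particular models of Ramsey [13], Schechtman [17] and Bewley [1]. We know of no earlier result of the generality of Theorem 3.

Section 2 describes the problem and Section 3 the basic inequality. Sections 4 and 5 state the convergence theorems. Sections 6 and 7 contain applications and examples, and Section 8 concludes. Proofs are collected in Section 9.

## 2. The Dynamic Programming Problem

### 2.1. General problems

The state space $S$ and action space $A$ are Polish. The feasible sets $A(s)$ are nonempty, compact and upper hemicontinuous, with graph $K$. The transition law $q(\cdot\mid s,a)$ is weakly continuous on $K$. The reward $r$ is bounded and upper semicontinuous, and we normalize it to lie in $[0,1]$.

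Policies may randomize and depend on history. A *stationary* policy is a Borel selection from $A(\cdot)$. A *plan* from $s$ is the law of the state-action sequence that a policy generates from $s$. Write $r_t=r(s_t,a_t)$ and
$$V(s,\delta)=\sup_\pi E_s^\pi\sum_{t\ge0}\delta^tr_t,\qquad g_\delta(s)=(1-\delta)V(s,\delta),\qquad V_N(s)=\sup_\pi E_s^\pi\sum_{t<N}r_t .$$
These suprema are attained, $V(\cdot,\delta)$ satisfies the Bellman equation, and a stationary optimal policy attains the maximum in that equation [4, Theorem 4.1]. Fix any such policy $h_\delta$ for each $\delta\in(0,1)$. A *limit plan* from $s$ is a weak limit of the plans of $h_{\delta_n}$ from $s$, for some $\delta_n\uparrow1$.

The lower long-run average value is
$$v_*(s)=\sup_\pi\liminf_{N\to\infty}\frac1NE_s^\pi\sum_{t<N}r_t .$$
The upper value $v^*(s)$ uses $\limsup$ instead. Without qualification, *optimal* means attaining $v_*(s)$. The identity
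$$(1-\delta)\sum_t\delta^tc_t=(1-\delta)^2\sum_{N\ge1}\delta^{N-1}\sum_{t<N}c_t$$
expresses a discounted average as a mixture of time averages. Hence
$$v_*(s)\le\liminf_{\delta\uparrow1}g_\delta(s)\le\limsup_{\delta\uparrow1}g_\delta(s)\le\limsup_{N\to\infty}V_N(s)/N.\tag{1}$$

### 2.2. Convex economies

Let $S=\mathbb R^m_+$ and $A=\mathbb R^l$. Write $s\gg s'$ if every coordinate of $s$ is larger than that of $s'$, and put $S^\circ=\{s:s\gg0\}$. Next period's stock is $F(s,a,\xi)\in S$, where $F$ is measurable and the shocks $\xi_1,\xi_2,\dots$ are i.i.d. The problem is a *convex economy* if the following hold.

**(C1)** $K$ is closed and convex. The reward and each coordinate of $F$ are continuous and concave in $(s,a)$. Also $|F(s,a,\xi)|\le B(\xi)(1+|s|)$, with $EB(\xi)<\infty$.

**(C2)** If $s'\ge s$ and $a\in A(s)$, then $a\in A(s')$, $r(s',a)\ge r(s,a)$ and $F(s',a,\xi)\ge F(s,a,\xi)$.

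We call the economy *strictly convex* if, in addition:

**(C3)** For each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ such that, for all $k,k'\in K$ with $|r(k)-r(k')|\ge\varepsilon$,
$$r\Big(\frac{k+k'}2\Big)\ge\frac{r(k)+r(k')}2+\eta(\varepsilon).$$

Condition (C3) holds whenever $r=u(c(s,a))$, with $c\ge0$ a concave consumption index and $u:[0,\infty)\to[0,1]$ continuous, increasing and strictly concave (Section 9.4).

A *program* is a $K$-valued process $x=(x_t,a_t)$ with nonrandom $x_0$ and
$$x_{t+1}\le F(x_t,a_t,\xi_{t+1}).$$
Its date-$t$ term may depend on $\xi_1,\dots,\xi_t$ and on independent randomizations made up to date $t$. Put $r_t(x)=r(x_t,a_t)$.

Every policy generates a program. Conversely, by (C2), a program's actions can be used without disposal from any $s\ge x_0$. This gives the plan of a policy, with rewards at least as large. By (C1), convex combinations of programs are programs, and $E|x_t|<\infty$. Consequently $V(\cdot,\delta)$ and $V_N$ are concave and nondecreasing.

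## 3. A Value-Loss Inequality

The next inequality adapts the value-loss argument of turnpike theory [7, 11]. The benchmark here is an arbitrary program, and the result covers the discounted and undiscounted cases together.

**Theorem 1.** *Consider a strictly convex economy. Let $\psi:S\to[-\infty,\infty)$ be Borel, concave, nondecreasing and bounded above by a multiple of $1+|s|$. Let $\beta\in(0,1]$ and $\gamma\in\mathbb R$ satisfy*
$$\psi(s)+\gamma\ge r(s,a)+\beta E\psi(F(s,a,\xi))\quad\text{on }K,\tag{2}$$
*with equality for a stationary policy $f$. Let $x$ be the program generated by $f$ from a state $s$ with $\psi(s)>-\infty$. Let $y$ be any program with $E\psi(y_N)>-\infty$. Then, for every $\varepsilon>0$,*
$$\sum_{t<N}\beta^tE|r_t(x)-r_t(y)|\le\varepsilon N+\frac{\Lambda}{2\eta(\varepsilon)},$$
*where*
$$\Lambda=\sum_{t<N}\beta^t\big(\gamma-Er_t(y)\big)-\beta^NE\psi(y_N)+2\psi\Big(\frac{s+y_0}2\Big)-\psi(s).$$

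The usual argument for average optimality needs an upper bound on $E\psi(x_N)$. That quantity does not appear in $\Lambda$. The only terminal estimate we need is a lower bound along a program of our own choosing.

## 4. Convergence in General Problems

Define the expected *appreciation* over $N$ periods by
$$G_N(s,\delta)=E_s^{h_\delta}V(s_N,\delta)-V(s,\delta).$$

**(A1)** Every sequence $\delta_n\uparrow1$ has a subsequence along which
$$\limsup_{N\to\infty}\frac1N\limsup_{n\to\infty}G_N(s,\delta_n)\le0.\tag{3}$$

Value boundedness gives $G_N(s,\delta)\le M-M(s)$, and so implies (A1). Condition (A1) concerns only one initial state and only optimal paths. It allows the long-run value to vary across states.

**Theorem 2.** *Fix a state $s$ in a problem of Section 2.1. Along a subsequence of any $\delta_n\uparrow1$, the plans of $h_{\delta_n}$ from $s$ converge to the plan of a policy. If (A1) holds at $s$, then:*

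*(i) $g_\delta(s)\to v_*(s)$ as $\delta\uparrow1$.*

*(ii) Every limit plan from $s$ is optimal.*

*(iii) If $h_{\delta_n}\to h$ pointwise for some $\delta_n\uparrow1$, and $q(D\mid x,\cdot)$ is continuous for every state $x$ and Borel set $D$, then $h$ is optimal from $s$.*

*Conversely, if $r$ is continuous, (i) and (ii) together imply (A1).*

## 5. Convergence in Strictly Convex Economies

We call an economy productive if it can recover from a small fraction of some reference path. To make this precise, fix $z\gg0$. For rational $\lambda\in(0,1]$, let $T_\lambda$ be the infimum, over programs from $\lambda z$, of the expected time until the stock is at least $z$. The *recovery time* is the nonincreasing Borel function
$$T(s)=\inf\{T_\lambda:\lambda z\le s\},\qquad\inf\emptyset=\infty .$$

**(A2) Productivity.** There are $z\gg0$ and a program with stocks $z_0=z,z_1,z_2,\dots$ such that, for each $\theta\in(0,1)$, the expectation $ET(\theta z_t)$ is finite for all $t$ and is $o(t)$.

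This is a condition on technology alone, and Proposition 1 gives one-period tests for it. It excludes exhaustible resources. For these we offer an alternative, which keeps only the pointwise part of value boundedness.

**(A3) Storage and pointwise bounds.** $F(s+x,a,\xi)\ge F(s,a,\xi)+x$ for all $(s,a)\in K$ and $x\in S$. Moreover, $\sup_\delta|V(s,\delta)-V(s',\delta)|<\infty$ for each pair $s,s'\in S^\circ$.

**Theorem 3.** *Suppose a strictly convex economy satisfies (A2) or (A3). Then there is a constant $\nu$ with the following properties.*

*(i) For every $s\in S^\circ$,*
$$\lim_{\delta\uparrow1}(1-\delta)V(s,\delta)=\lim_{N\to\infty}V_N(s)/N=v_*(s)=v^*(s)=\nu .$$

*(ii) There is a concave $\psi:S\to[-\infty,\infty)$, finite on $S^\circ$, with*
$$\psi(s)+\nu=\max_{a\in A(s)}\{r(s,a)+E\psi(F(s,a,\xi))\},\qquad s\in S.$$
*Stationary policies attaining this maximum exist, and each is optimal from every $s\in S^\circ$.*

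*(iii) Condition (A1) holds on $S^\circ$. Hence every limit plan from a state in $S^\circ$ is optimal.*

*(iv) If $\delta_n\uparrow1$ and $h_{\delta_n}\to h$ pointwise on $S^\circ$, then $h$ extends to a stationary policy that is optimal from every $s\in S^\circ$. If $r(s,\cdot)$ is strictly concave for each $s$, every sequence $\delta_n\uparrow1$ has a subsequence along which this pointwise limit exists.*

The curvature assumption is exact in the following sense.

**Corollary 1.** *Let $u:[0,\infty)\to[0,1]$ be continuous, strictly increasing and concave. The following are equivalent.*

*(a) $u$ is strictly concave.*

*(b) In every productive convex economy with $r=u\circ c$, where $c\ge0$ is concave, all limit plans from strictly positive stocks are optimal.*

## 6. Applications and Discussion

### 6.1. Checking productivity

**Proposition 1.** *A convex economy is productive in either of these cases.*

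*(a) For some $z\gg0$ and $b\in A(z)$, we have $F(z,b,\xi)\ge z$ almost surely and $F(z,b,\xi)\gg z$ with positive probability.*

*(b) For some $b\in A(0)$, we have $F(0,b,\xi)\gg0$ almost surely.*

Case (a) is a stochastic form of Gale's productivity assumption [7]. Both cases resemble conditions that Dutta uses to verify value boundedness on a bounded interval [2, Section 7.1]. Here there may be any number of goods and no ceiling on stocks.

For example, (a) covers precautionary saving with $F=s-a+\xi$ and $0\le a\le s$. It suffices that income $\xi\ge0$ be integrable and strictly positive with positive probability.

### 6.2. Infinite shortfalls

Consider the one-good technology
$$F(s,a)=s+\varphi(s)-a,\qquad 0\le a\le s+\varphi(s),\qquad\varphi(s)=\frac s{1+s}.\tag{4}$$
Net output approaches one but never reaches it, so there is no golden rule.

**Proposition 2.** *With technology (4) and $r=a/(1+a)$, Theorem 3 applies and $\nu=1/2$. For every $s$, $N\nu-V_N(s)\to\infty$.*

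An optimality inequality $\psi+\nu\le r+\int\psi\,dq$ along a policy, with $\psi(s)$ finite and $\sup_NE\psi(s_N)<\infty$, would keep $N\nu-V_N(s)$ bounded above. So no theorem that delivers such an inequality covers this economy.

## 7. Three Examples

**Example 1: value boundedness does not make pointwise limits optimal.** Let $S=A=[0,1]\cup\{2\}$. We leave rewards unnormalized. A state $s\in[0,1]$ is the setting of a machine.

- Action $a\in[0,1]$ pays $-1$ and changes the setting to $a$.
- Action $2$ operates the machine and pays $s(2-s)$. The state then moves to $2$ with probability $s$, and otherwise stays at $s$.
- State $2$ is absorbing. There, action $2$ pays $0$ and all other actions pay $-1$.

The spaces are compact, the reward is continuous and the transition law is weakly continuous. We show that $0\le V\le2$, so the problem is value bounded and has long-run value $0$. Yet $h_\delta$ converges pointwise to a policy whose average reward from state $0$ is $-1$.

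This contradicts [2, Theorem 3(iii)], but not parts (i) and (ii). The argument in [2] evaluates optimal actions at specially chosen states $s_n\to s$. Their limit need not be the limit of the optimal actions at $s$ itself.

**Example 2: a linear piece in utility.** Let $u$ be as in Corollary 1 and affine on $[c_1,c_2]$, where $c_1<c_2$. Use technology (4) and $r=u(c_1+(c_2-c_1)a)$. From every $s>0$ the limit plan chooses $a=0$ forever. It earns $u(c_1)$, whereas $v_*(s)\ge u(c_2)$.

**Example 3: strict convexity and storage are not enough.** The state $(e,k)$ consists of an exhaustible resource and capital. Let
$$0\le a\le e,\qquad F=(e-a,\;k+\sqrt a),\qquad r=\frac k{1+k}.$$
This economy is strictly convex and has the storage property in (A3). From every strictly positive state the long-run value is $1$, but the limit plan never extracts and earns $k/(1+k)$. Thus (A2) cannot simply be omitted, nor can the pointwise bound in (A3).

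## 8. Conclusions

In productive, strictly convex economies, the curvature of utility does the work of value boundedness, even when the total sacrifice is infinite. In general problems with continuous rewards, (A1) is the exact requirement for values and plans to converge to long-run optima.

The results have limits. Theorem 3 assumes convexity, which Dutta's theorem does not, and it claims optimality only from strictly positive stocks. Theorem 2 needs no convexity, but its limit plans need not be stationary. Rewards are bounded throughout.

## 9. Proofs

### 9.1. The value-loss inequality

**Proof of Theorem 1.** For a program $p$, put
$$J(p)=\sum_{t<N}\beta^t\big(Er_t(p)-\gamma\big)+\beta^NE\psi(p_N).$$
The positive part of $\psi(p_t)$ is integrable, so $J(p)\in[-\infty,\infty)$. Monotonicity of $\psi$ and (2) give
$$\beta E\psi(p_{t+1})\le E\psi(p_t)+\gamma-Er_t(p).$$
Thus $J(p)\le\psi(p_0)$. For $x$ every step is an equality, so $J(x)=\psi(s)$.

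Take $p=(x+y)/2$ and put $\Delta_t=r_t(p)-\frac12r_t(x)-\frac12r_t(y)\ge0$. By concavity of $\psi$,
$$\psi(p_0)\ge J(p)\ge\tfrac12\psi(s)+\tfrac12J(y)+\sum_{t<N}\beta^tE\Delta_t .$$
The last sum is therefore at most $\Lambda/2$. Since rewards lie in $[0,1]$, (C3) gives $|r_t(x)-r_t(y)|\le\varepsilon+\Delta_t/\eta(\varepsilon)$. Take expectations and sum. ∎

### 9.2. General problems

**Proof of Theorem 2.** The compactness of plans is standard [15], and we recall the argument. Suppose the laws of $s_t$ are tight. Then so are those of $(s_t,a_t)$, because the part of $K$ over a compact set is compact. So are those of $s_{t+1}$, because $q$ maps a compact subset of $K$ to a compact, hence tight, family of measures. By induction the plans are tight on $K^\infty$, and a subsequence converges.

For bounded continuous $\phi$ and $\chi$, the identity
$$E\big[\phi(s_0,a_0,\dots,s_t,a_t)\chi(s_{t+1})\big]=E\Big[\phi(s_0,a_0,\dots,s_t,a_t)\int\chi\,dq(\cdot\mid s_t,a_t)\Big]$$
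passes to the limit. The limit is therefore the plan of the policy $\pi$ given by its conditional action distributions.

Next, $V(s,\delta)=\sum_{t<N}\delta^tE_s^{h_\delta}r_t+\delta^N[V(s,\delta)+G_N(s,\delta)]$. Rearranging,
$$\delta^NG_N(s,\delta)=\sum_{t<N}\delta^t\big[g_\delta(s)-E_s^{h_\delta}r_t\big].\tag{5}$$

Given $\delta_n\uparrow1$, pass to a subsequence along which (3) holds, $g_{\delta_n}(s)\to\gamma$, and the plans converge to that of some $\pi$. Upper semicontinuity of $r$ gives
$$\limsup_nE_s^{h_{\delta_n}}r_t\le E_s^\pi r_t.\tag{6}$$
By (5), $E_s^\pi\sum_{t<N}r_t\ge N\gamma-\limsup_nG_N(s,\delta_n)$. So the lower average of $\pi$ is at least $\gamma$. Since $\gamma\ge v_*(s)$ by (1), it follows that $\gamma=v_*(s)$ and that $\pi$ is optimal. The original sequence was arbitrary, so (i) and (ii) hold.

For (iii) it suffices to prove (6) with $\pi=h$. We do so for all initial states at once, by induction on $t$. For $t=0$ it follows from upper semicontinuity. For the step, put $R_n(x)=E_x^{h_{\delta_n}}r_t$. For each $j$, setwise continuity gives
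$$\limsup_n\int R_n\,dq(\cdot\mid x,h_{\delta_n}(x))\le\int\sup_{n\ge j}R_n\,dq(\cdot\mid x,h(x)).$$
Let $j\to\infty$ and use the induction hypothesis.

Finally, suppose $r$ is continuous and (i) and (ii) hold. Along any subsequence on which the plans converge, (5) yields
$$\lim_nG_N(s,\delta_n)=Nv_*(s)-E_s^\pi\sum_{t<N}r_t.$$
Optimality of $\pi$ gives (3). ∎

### 9.3. Strictly convex economies

Let $z$ be as in (A2), or any point of $S^\circ$ under (A3). Put
$$\|s\|=\max_i\frac{s_i}{z_i},\qquad\psi_\delta=V(\cdot,\delta)-V(z,\delta),\qquad\nu=\limsup_{N\to\infty}\frac{V_N(z)}N .$$
The Bellman equation becomes
$$\psi_\delta(s)+g_\delta(z)=\max_{a\in A(s)}\{r(s,a)+\delta E\psi_\delta(F(s,a,\xi))\}.\tag{7}$$

**Lemma 1.** *(a) $\inf_\delta\psi_\delta(s)>-\infty$ for $s\in S^\circ$, and there is $C\ge0$ with $\psi_\delta(s)\le C\|s\|$ for all $s$ and $\delta$.*

*(b) There is $b\in A(z)$ with $F(z,b,\xi)\gg0$ almost surely such that, for each $\theta\in(0,1)$, the variables $\psi_\delta(\theta F(z,b,\xi))$ have an integrable lower bound independent of $\delta$.*

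*Proof.* Assume (A2). Follow a program from $\lambda z$ until the first time $\tau$ at which the stock is at least $z$, and then play optimally from $z$. This earns at least $E\delta^\tau V(z,\delta)\ge V(z,\delta)-E\tau$. Hence
$$\psi_\delta\ge-T.\tag{8}$$
Each $s\in S^\circ$ dominates some $\theta z$, so (A2) at $t=0$ gives the lower bound in (a). For (b), take the first action of the reference program. Then $F(z,b,\xi_1)\ge z_1$. The variable $T(\theta z_1)$ is integrable, which also forces $z_1\gg0$ almost surely.

Under (A3) the lower bound in (a) is assumed. Any $b\in A(0)$ has $F(z,b,\xi)\ge z$, which gives (b).

In both cases $\psi_\delta(s)\le0$ when $\|s\|\le1$. When $\rho=\|s\|\ge1$, monotonicity and concavity give
$$\psi_\delta(s)\le\psi_\delta(\rho z)\le-2(\rho-1)\psi_\delta(z/2).$$
This proves the upper bound. ∎

The next lemma supplies the benchmark programs for Theorem 1.

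**Lemma 2.** *For each $\theta\in(0,1)$ and all sufficiently large $N$, there is a program $y$ with*
$$\|y_0\|\le\theta N,\qquad\sum_{t<N}Er_t(y)\ge N(\nu-2\theta),\qquad E\psi_\delta(y_N)\ge-\theta N\ \text{ for all }\delta .$$

*Proof.* Assume (A2). Let $y^L$ combine an $L$-period optimal program from $z$, with weight $1-\theta$, and the reference program, with weight $\theta$. It starts at $z$ and earns at least $(1-\theta)V_L(z)$ in $L$ periods. Its stock at date $L$ is at least $\theta z_L$. By (8),
$$E\psi_\delta(y^L_L)\ge-ET(\theta z_L)=-o(L)$$
uniformly in $\delta$. Thus $y=y^N$ will do, once we know that $V_N(z)/N\to\nu$.

To show this, build a cycle as follows.

1. Follow $y^L$ for $L$ periods.
2. In a fixed enumeration, take the first rational $\lambda$ with $\lambda z\le\theta z_L$ and $T_\lambda\le T(\theta z_L)+1$.
3. Dispose down to $\lambda z$, and reach a stock of at least $z$ in expected time at most $T_\lambda+1$.
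4. Dispose down to $z$.

Repetition gives i.i.d. cycles. Their mean reward is at least $(1-\theta)V_L(z)$, and their mean length is at most $L+ET(\theta z_L)+2$. By the strong law and bounded convergence, $v_*(z)$ is at least the ratio of these two numbers. Let $L\to\infty$ along a sequence with $V_L(z)/L\to\nu$, and then let $\theta\downarrow0$. We obtain $v_*(z)\ge\nu$, and so $V_N(z)/N\to\nu$.

Now assume (A3). Choose $L\ge2/\theta$ with $V_L(z)\ge L(\nu-\theta)$, and put $j=\lceil N/L\rceil$. Start from $(j+1)z$. In each of $j$ successive blocks, run the $L$-period optimal program on one copy of $z$, store the unused copies, and discard what the program leaves.

Then $y_N\ge z$, so $\psi_\delta(y_N)\ge0$. The first $N$ rewards total at least $jV_L(z)-L\ge N(\nu-\theta)-L$ in expectation. Also $\|y_0\|\le N/L+2$. For large $N$ all three requirements hold. ∎

We now pass to the limit in (7). The use of concavity to obtain compactness is familiar [5], and part (a) below is the device of [2, Lemma 3].

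**Lemma 3.** *Every sequence $\delta_n\uparrow1$ has a subsequence along which $g_{\delta_n}(z)\to\gamma\le\nu$ and $\psi_n=\psi_{\delta_n}$ converges on $S^\circ$ to a finite function $\psi$. This function extends to an upper semicontinuous, concave, nondecreasing $\psi:S\to[-\infty,\infty)$ with $\psi(s)\le C\|s\|$. Moreover:*

*(a) $\limsup_n\psi_n(s_n)\le\psi(s)$ whenever $s_n\to s$ in $S$.*

*(b) $\psi(s)+\gamma=\max_{a\in A(s)}Q(s,a)$ on $S$, where $Q(s,a)=r(s,a)+E\psi(F(s,a,\xi))$.*

*(c) For $s\in S^\circ$, every limit point of $h_{\delta_n}(s)$ attains this maximum.*

*Proof.* A pointwise bounded sequence of concave functions on an open convex subset of $\mathbb R^m$ has a subsequence that converges locally uniformly [14, Theorem 10.9]. With Lemma 1, this gives $\psi$ on $S^\circ$. A further subsequence gives $\gamma$, and $\gamma\le\nu$ by (1).

For all $s\in S$ set $\psi(s)=\inf_{\varepsilon>0}\psi(s+\varepsilon z)$. This changes nothing on $S^\circ$. The extension is a decreasing limit of continuous, concave, nondecreasing functions, so it has the stated properties. If $s_n\to s$, then eventually $\psi_n(s_n)\le\psi_n(s+\varepsilon z)$. This proves (a).

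The function $Q$ is concave. It is upper semicontinuous by Fatou's lemma, since (C1) supplies an integrable upper bound locally in $s$.

Let $s\in S^\circ$, and suppose $h_{\delta_n}(s)\to a$ along a subsequence. Applying (a) and Fatou's lemma to (7) gives
$$Q(s,a)\ge\psi(s)+\gamma.\tag{9}$$
For a boundary state $s$, apply this at $s+\varepsilon z$ and let $\varepsilon\downarrow0$. The actions have a limit point in $A(s)$, which satisfies (9) because $Q$ is upper semicontinuous.

For the reverse inequality, take $(s,a)\in K$ and put
$$(s_\theta,a_\theta)=(1-\theta)(s,a)+\theta(z,b),$$
with $b$ from Lemma 1. Then $s_\theta\gg0$, and $F(s_\theta,a_\theta,\xi)\ge\theta F(z,b,\xi)\gg0$ almost surely. Lemma 1 permits dominated convergence in (7), which gives $Q(s_\theta,a_\theta)\le\psi(s_\theta)+\gamma$. By concavity,
$$(1-\theta)Q(s,a)+\theta Q(z,b)\le\psi(s_\theta)+\gamma .$$
Lemma 1 also shows that $Q(z,b)$ is finite. Let $\theta\downarrow0$ and use upper semicontinuity of $\psi$ to obtain $Q(s,a)\le\psi(s)+\gamma$. Together with (9), this proves (b) and (c). ∎

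**Proof of Theorem 3.** Take any $\delta_n\uparrow1$ and pass to the subsequence of Lemma 3. The maximizers of $Q$ form a Borel subset of $K$ with nonempty compact sections. Any such set has a Borel selection, by the Arsenin–Kunugui theorem [10, Theorem 35.46]. Let $f$ be any Borel selection.

*Step 1: $f$ earns at least $\nu$.* Fix $s\in S^\circ$, $\varepsilon>0$ and $\theta\in(0,1)$. For large $N$, take $y$ from Lemma 2. By Lemma 3(a) and Fatou's lemma, with upper bound $C\|y_N\|$, we have $E\psi(y_N)\ge-\theta N$.

Apply Theorem 1 with $\beta=1$. Since $\gamma\le\nu$,
$$\Lambda\le(3+C)\theta N+C\|s\|-\psi(s).\tag{10}$$
Therefore
$$\frac1NE_s^f\sum_{t<N}r_t\ \ge\ \nu-2\theta-\varepsilon-\frac{(3+C)\theta}{2\eta(\varepsilon)}-\frac{C\|s\|-\psi(s)}{2\eta(\varepsilon)N}.\tag{11}$$
Let $N\to\infty$, then $\theta\downarrow0$, then $\varepsilon\downarrow0$. The lower average of $f$ is at least $\nu$ from every $s\in S^\circ$.

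*Step 2: no policy earns more.* If $s\le\rho z$ with $\rho\ge1$, concavity and monotonicity give
$$V_N(s)\le V_N(z)+2(\rho-1)\big[V_N(z)-V_N(z/2)\big].$$
Step 1 shows that $\liminf_NV_N(z/2)/N\ge\nu$. Hence $\limsup_NV_N(s)/N\le\nu$. With Step 1 and (1), this proves (i). In particular $\gamma=\nu$, and (ii) follows.

*Step 3: appreciation is sublinear.* Keep $s,\varepsilon,\theta,N$ and $y$ as in Step 1. Apply Theorem 1 to (7), with $\beta=\delta_n$ and the policy $h_{\delta_n}$. As $n\to\infty$, the upper limit of the resulting $\Lambda$ obeys (10). Thus
$$\liminf_n\frac1NE_s^{h_{\delta_n}}\sum_{t<N}r_t$$
is at least the right side of (11). Now $g_{\delta_n}(s)\to\nu$ by (i). Substituting in (5), and taking limits in the same order as in Step 1, gives (3). The original sequence was arbitrary, so (A1) holds, and Theorem 2 yields (iii).

*Step 4: pointwise limits.* Suppose $h_{\delta_n}\to h$ on $S^\circ$. By Lemma 3(c), $h$ maximizes $Q$ there. Extend it by $f$ on the boundary and apply Step 1.

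If $r(s,\cdot)$ is strictly concave, then $Q(s,\cdot)$ has a unique maximizer at each $s\in S^\circ$. Lemma 3(c) and compactness of $A(s)$ then give $h_{\delta_n}(s)\to f(s)$ along the chosen subsequence. This proves (iv). ∎

### 9.4. Applications

**Proof of Corollary 1.** Let $u$ be strictly concave. We verify (C3). Since the index $c$ is concave and $u$ is increasing, a failure of (C3) would give $\varepsilon>0$ and numbers $c_n<c_n'$ with
$$u(c_n')-u(c_n)\ge\varepsilon,\qquad u\Big(\frac{c_n+c_n'}2\Big)-\frac{u(c_n)+u(c_n')}2\to0 .$$
Pass to a subsequence on which both converge in $[0,\infty]$. The limits are distinct. If both are finite, strict concavity is contradicted. If $c_n'\to\infty$, the second expression tends to $\frac12[\sup u-\lim u(c_n)]\ge\varepsilon/2$, again a contradiction. So (C3) holds, and Theorem 3 gives (b).

If $u$ is not strictly concave, it is affine on some interval. Example 2 then shows that (b) fails. ∎

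**Proof of Proposition 1.** (a) Choose a rational $\rho>1$ with $p=P(F(z,b,\xi)\ge\rho z)>0$, and fix $a_0\in A(0)$. For $\lambda\le1$, the action $\lambda b+(1-\lambda)a_0$ is feasible at $\lambda z$ and yields at least $\lambda F(z,b,\xi)$. We can therefore hold the stock at $\lambda z$ until a favorable shock raises it to $\rho\lambda z$, and then repeat. Hence $T_\lambda\le\lceil\log_\rho(1/\lambda)\rceil/p$. Take $z_t\equiv z$.

(b) Choose $z\gg0$ with $p=P(F(0,b,\xi)\ge z)>0$. Repeating $b$ gives $T\le1/p$ on $S^\circ$. Take $z_t=F(0,b,\xi_t)$ for $t\ge1$. ∎

**Proof of Proposition 2.** Technology (4) satisfies Proposition 1(a) with $z=1$ and $b=0$, and the utility is strictly concave. So Theorem 3 applies. From $s>0$ any stock $k$ can be reached and then held while consuming $\varphi(k)$. Hence $\nu\ge1/2$.

On every path $s_t\le s+t$, so
$$\sum_{t<N}a_t\le s+\sum_{t<N}\varphi(s_t)\le s+N-\sum_{t<N}\frac1{1+s+t}.$$
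Since $a/(1+a)\le\frac12+\frac14(a-1)$,
$$\frac N2-V_N(s)\ge\frac14\Big(\sum_{t<N}\frac1{1+s+t}-s\Big)\to\infty .$$
This also shows that $\nu=1/2$. ∎

### 9.5. Examples

**Example 1.** Operating forever from $s\in[0,1]$ is worth
$$W(s,\delta)=\frac{s(2-s)}{1-\delta+\delta s}\le2-s .$$
For $s>0$ this tends to $2-s$ as $\delta\uparrow1$. So $w_\delta=\max_sW(s,\delta)$ is less than $2$ and tends to $2$. We claim that $V(2,\delta)=0$ and
$$V(s,\delta)=\max\{W(s,\delta),\ \delta w_\delta-1\},\qquad s\in[0,1].$$
With this continuation value, the best change of setting yields $\delta w_\delta-1$. Operating yields $s(2-s)+\delta(1-s)V(s,\delta)$. This is at most $V(s,\delta)$, with equality exactly when $V(s,\delta)=W(s,\delta)$. The formula is thus the bounded solution of the Bellman equation, and $0\le V\le2$.

For fixed $s\in(0,1]$ and $\delta$ near one, $W(s,\delta)\ge1>\delta w_\delta-1$, so $h_\delta(s)=2$. Also $h_\delta(2)=2$.

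At $s=0$ we have $W(0,\delta)=0<\delta w_\delta-1$ for $\delta$ near one. So $h_\delta(0)$ is a setting that maximizes $W(\cdot,\delta)$, and hence $h_\delta(0)\le2-w_\delta\to0$. The limit policy resets the machine from $0$ to $0$ forever, earning $-1$ in each period. By contrast, the limit plan resets once and then operates, which is optimal.

**Example 2.** Concavity gives $r\le u(c_1)+[u(c_2)-u(c_1)]a$, with equality for $a\le1$. On every feasible path,
$$\sum_{t\ge0}\delta^ta_t=s_0+\varphi(s_0)+\sum_{t\ge1}\delta^{t-1}\big[\delta\varphi(s_t)-(1-\delta)s_t\big].$$
For $\delta>1/2$ the bracket is strictly concave in $s_t$, with its maximum at $k_\delta=\sqrt{\delta/(1-\delta)}-1$.

If $s_0\le k_\delta$, the path $s_{t+1}=\min\{k_\delta,s_t+\varphi(s_t)\}$ uniquely maximizes every bracket among feasible paths. It has $a_t\le1$, so it is the unique optimum for $r$ as well. Since $k_\delta\to\infty$, the limit plan has $a_t=0$ for all $t$. On the other hand, reaching and holding a large stock earns an average arbitrarily close to $u(c_2)$.

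**Example 3.** Fix $(e,k)\gg0$. The choice $a_t=e/[(t+1)(t+2)]$ is feasible and sends $k_t$ to infinity. So the long-run value is $1$.

At a discounted optimum, the marginal return to $a_t$ is $p_t/(2\sqrt{a_t})$, where
$$p_t=\sum_{j>t}\delta^j(1+k_j)^{-2}.$$
This return is infinite at $a_t=0$, and the resource can be moved between any two dates. Hence every $a_t$ is positive, and $a_t/a_0=(p_t/p_0)^2\le1$.

The Cauchy–Schwarz inequality gives $k_j\le k+\sqrt{ej}$, so $p_0\to\infty$ as $\delta\uparrow1$. Since $p_0-p_t\le t$, it follows that $a_t/a_0\to1$ for each $t$. The constraint $\sum_{t<N}a_t\le e$ then gives $\limsup_{\delta\uparrow1}a_0\le e/N$ for every $N$. Thus each $a_t$ tends to zero, and the limit plan never extracts. ∎
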